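# A Conditional Doubly Exponential Lower Bound for Approaching the Approximation Threshold of a MAX CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghavendra and Steurer showed that the canonical semidefinite relaxation of any problem MAX CSP($\mathcal F$) can be rounded to within $\epsilon$ of its integrality ratio, in time polynomial in the size $N$ of the instance and doubly exponential in $1/\epsilon$. We show that both exponentials are necessary, for algorithms of any kind, provided that some language in $NEXP\cap coNEXP$ requires doubly exponential randomized time.

Under this hypothesis we construct one finite family $\mathcal F$, over a finite but non-Boolean domain, whose integrality ratio is exactly 7/8. Exceeding 7/8 is NP-hard, and for some $b>0$ the ratio $7/8-\epsilon$ cannot be achieved in time $2^{2^{\epsilon^{-b}}}\mathrm{poly}(N)$. The best ratio achievable in polynomial time is $7/8-(\log\log N)^{-\Theta(1)}$.

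The weaker hypothesis $NEXP\cap coNEXP\not\subseteq BPEXP$ already excludes a singly exponential dependence on $1/\epsilon$. Any rational number in $(0,1)$ may replace 7/8. The Unique Games Conjecture is not used.

## 1 Introduction

Semidefinite programming gives the best known approximation algorithms for many constraint satisfaction problems. After the work of Goemans and Williamson [GW95] on MAX CUT, Karloff and Zwick [KZ97] gave an algorithm for MAX 3SAT with ratio 7/8, whose analysis was completed by Zwick [Zwi02]. By a theorem of Håstad [Hås01], this ratio is optimal unless $P=NP$. Brakensiek, Huang, Potechin and Zwick [BHPZ26] recently showed that the integrality ratio drops below 7/8 once clauses of length five are allowed.

Karloff and Zwick also defined a *canonical* relaxation for every Boolean problem MAX CSP($\mathcal F$), and closed by pointing out that they had no general way of rounding it. Raghavendra [Rag08] proved that, under the Unique Games Conjecture [Kho02], the integrality ratio $\alpha$ of this relaxation is the approximation threshold, over any finite domain. (A proof of the conjecture has since been announced [Ope26].) Raghavendra and Steurer [RS09] gave a general rounding procedure with ratio $\alpha-\epsilon$.

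The general procedure is far slower than those known for particular problems. For MAX 3SAT the running time is polynomial in $\log(1/\epsilon)$, and Karloff and Zwick remove the $\epsilon$ altogether. The general procedure takes time $\exp(\exp(\mathrm{poly}(1/\epsilon)))\cdot\mathrm{poly}(N)$. One exponential is the size of a net in a space of dimension $\mathrm{poly}(1/\epsilon)$. The other comes from trying all assignments to the net. We know of no published lower bound showing that either is needed for a fixed family $\mathcal F$.

We show here that both are needed, if exhaustive search is essentially unavoidable for some language in $NEXP\cap coNEXP$. The core of the paper is an unconditional reduction. For every language $L$ in this class we construct a family $\mathcal F$, over a large finite domain, such that deciding $L$ on words of length $n$ reduces in exponential time to approximating MAX CSP($\mathcal F$) within $\alpha-1/\mathrm{poly}(n)$. The ratio is measured against the true optimum, so the result also covers algorithms that ignore the relaxation.

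The closest earlier work is that of Larrauri [Lar25]. He encoded computations in the rounding of linear relaxations of promise problems, and showed that exact rounding can be as hard as any total search problem. His instances are only promised to be accepted by the relaxation, and every constraint has to be satisfied. Feige and Jozeph [FJ15] used total search problems to separate estimation from approximation for general NP optimization problems. We share with these works the idea of using a witness that always exists but is hard to find. Our difficulty is that the witness is exponentially long in $1/\epsilon$, and must survive a loss of $\epsilon$.

We write the witness, as a probabilistically checkable proof [BFL91], on the edges of a hypercube. The rounding procedure sends each vector to a vertex of the hypercube, using many Gaussian projections. Finitely many identities describe this procedure, and the predicates charge for the squares of their errors, as in the theory of finitely forcible graph limits [CKM18]. Some charges vanish only when certain vectors are orthogonal. We offset them by parity checks, which reward the rounding whenever the vectors are not orthogonal, and which Håstad's analysis makes worthless on our hard instances. Finally, we show that every approximate solution of the identities contains a nearly correct copy of the proof.

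## 2 MAX CSP($\mathcal F$) and Its Canonical Relaxation

Let $D$ be a finite set and $\mathcal F$ a finite family of predicates $f:D^k\to\{0,1\}$. An instance $I$ of MAX CSP($\mathcal F$) is a list of constraints $f(x_{i_1},\dots,x_{i_k})$ with nonnegative rational weights that sum to 1. A variable may be repeated in a constraint. Constants are not allowed as arguments. We write $N$ for the length of $I$ and $opt(I)$ for the largest weight satisfied by an assignment.

The canonical relaxation has a vector $\mathbf v_{x,a}$ for every variable $x$ and value $a\in D$. For every constraint it has a distribution $\mu$ on the assignments to the variables of that constraint, and it requires

$$\mathbf v_{x,a}\cdot\mathbf v_{x',a'}=\Pr_\mu[x=a,\ x'=a']$$

for all variables $x,x'$ of the constraint, equal or not. Its value $sdp(I)$ is the largest weighted probability that the constraints are satisfied. This is the finite-domain form of the relaxation in [KZ97, Section 5]. The *integrality ratio* is $\inf_I opt(I)/sdp(I)$. If it equals $\alpha$, the algorithm of [RS09] achieves ratio $\alpha-\epsilon$ in time $\exp(\exp(\mathrm{poly}(1/\epsilon)))\,\mathrm{poly}(N)$. In polynomial time it therefore achieves $\alpha-(\log\log N)^{-\Omega(1)}$.

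**Theorem 2.1** *Let $\alpha\in(0,1)$ be rational and let $L\in NEXP\cap coNEXP$. There are a finite family $\mathcal F$ over a finite domain and an integer $c$ with the following properties.*

*(a) The integrality ratio of MAX CSP($\mathcal F$) is $\alpha$. It is NP-hard to distinguish $opt(I)=1$ from $opt(I)\le\alpha$.*

*(b) Given $y\in\{0,1\}^n$, one can construct an instance $I_y$ in deterministic time $2^{\mathrm{poly}(n)}$. From any assignment of weight at least $(\alpha-n^{-c})\,opt(I_y)$, one can decide in deterministic time $2^{\mathrm{poly}(n)}$ whether $y\in L$.*

In the next statement algorithms may be randomized, and the polynomial in $N$ does not depend on $\epsilon$.

**Corollary 2.2** *Let $\alpha$, $L$ and $\mathcal F$ be as in Theorem 2.1.*

*(a) Suppose that $L\notin BPTIME(2^{2^{n^a}})$ for some $a>0$. Then there are $b,C>0$ such that no algorithm achieves ratio $\alpha-\epsilon$, for all $\epsilon$, in time $2^{2^{\epsilon^{-b}}}\mathrm{poly}(N)$, and no polynomial-time algorithm achieves ratio $\alpha-(\log\log N)^{-C}$.*

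*(b) Suppose that $L\notin BPEXP$. Then no algorithm achieves ratio $\alpha-\epsilon$, for all $\epsilon$, in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(N)$, and no polynomial-time algorithm achieves ratio $\alpha-(\log N)^{-C}$ for any $C>0$.*

**Proof:** Run the supposed algorithm on $I_y$ with $\epsilon=n^{-c}/2$. A run reaches weight $(\alpha-n^{-c})opt(I_y)$ with probability at least $\epsilon$, so $O(n^c)$ runs decide $L$. This gives the two time bounds, with $b=a/(2c)$.

For the other two claims, run the algorithm on a disjoint union of copies of $I_y$ and keep the best copy. In (a), take $N$ to be about $2^{2^{n^{a/2}}}$ and $C=3c/a$. In (b), take $\log N$ to be a sufficiently large power of $n$. □

A candidate for the hypothesis of (a) is the language giving the bits of the prime factorization of $2^m-1$, with $m$ written in binary.

## 3 A System of Laws

We fix $L$ and $\alpha$ from now on.

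### 3.1 Proofs on the Hypercube

Let $W_n\in\{0,1\}^{2^k}$, with $n\le k=O(n)$, be the encoding of the truth table of $L$ on $\{0,1\}^n$ under a code that can be encoded, and decoded from a 1/20 fraction of errors, in polynomial time. A *labelling* of $\{-1,1\}^d$ gives each vertex $z$ a list of strings $\ell_1(z),\dots,\ell_d(z)$. A designated bit of the list is the *claim* of $z$. Given a test on vertices and their lists, call $z$ *faulty* if it fails the test, or if for some $j$ its neighbor in direction $j$ has a different string $\ell_j$.

**Lemma 3.1** *There are a dimension $d=d(n)\ge k$ and a string length, both polynomially bounded and polynomial-time computable, a number $\zeta\ge1/\mathrm{poly}(n)$, and a polynomial-time test, such that:*

*(a) Some labelling has no faulty vertex.*

*(b) If at most a $\zeta$ fraction of the vertices are faulty, then at least a 0.999 fraction of the vertices $z$ claim the bit of $W_n$ indexed by $(z_1,\dots,z_k)$.*

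The proof is in Appendix A. Fix a labelling as in (a) for every $n$. Fix also disjoint, easily computed intervals $J_n\subseteq(d(n),\mathrm{poly}(n)]$, each long enough to hold a list. For an infinite sequence $z=(z_1,z_2,\dots)$ of signs, let $\pi(z)$ be the sequence of signs that spells on each $J_n$ the list of the vertex $(z_1,\dots,z_{d(n)})$, and equals 1 elsewhere. Note that $\pi_m(z)$ depends only on $z_1,\dots,z_m$.

Consider a deterministic one-tape machine whose cell $m\ge1$ initially holds four signs $(z_m,\pi_m,z'_m,\pi'_m)$. In stage $n=1,2,\dots$ it reads two vertices from $z,z'$ and their lists $\ell,\ell'$ from $\pi,\pi'$. It rejects if the first vertex fails the test, or if for some $j$ the vertices agree outside coordinate $j$ while $\ell_j\ne\ell'_j$. It never rejects when $\pi=\pi(z)$ and $\pi'=\pi(z')$.

We view its computation as a tableau of cells $(m,h)$, with $m,h\ge1$, whose row $h=1$ is the initial tape. For $m,h\ge2$, the state of $(m,h)$ is a function $next(s_1,s_2,s_3)$ of the states of $(m-1,h-1)$, $(m,h-1)$ and $(m+1,h-1)$. For $m=1$ it is a function $first(s_2,s_3)$ of the last two. Some states are rejecting. There is a polynomial $T=T(n)\ge\max J_n$ such that a rejection in the first $n$ stages shows in a cell with $m+h\le T$.

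### 3.2 Functions and Laws

Let $X$ be the space of real sequences $\xi=(\xi_0,\xi_1,\dots)$ with $\|\xi\|^2=\sum_j\xi_j^2/(j+1)^2<\infty$. Put $\lambda=3/4$ and $\nu=2\ln(4/3)$, so that $E\cos Y=\lambda$ for $Y\sim N(0,\nu)$. We write $a_+=\max(a,0)$.

We use eleven variables ranging over $X$. Five are the *position variables* $u^-,u,u^+,t^-,t$. The others are $v,v',w^1,w^2,w^3,w^4$, where always

$$w^1+w^2=w^3+w^4.\tag{1}$$

Let $e(v)=\exp(\mathrm iv_0)$, $p(u)=(\mathrm{Im}\,e(u))^2$ and $pos(u)=1/p(u)$. Let $m(u)\ge1$ be an integer nearest to $pos(u)$. Let $z_j(v)$ be the sign of $\sin v_j$, with zero counted as positive. Define

$$
\begin{aligned}
b(u)&=(1-4\,|pos(u)-m(u)|)_+,\\
c(u,v)&=b(u)\exp(\mathrm iv_{m(u)}),\\
q(u,v)&=b(u)\,\pi_{m(u)}(z(v))\min_{1\le j\le m(u)}|\sin v_j|.
\end{aligned}
$$

These functions satisfy the following *pointwise laws*:

$$
\begin{gathered}
|e(v)|^2=1,\qquad e(w^1)e(w^2)=e(w^3)e(w^4),\\
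|c(u,v)|^2=b(u)^2,\qquad c(u,w^1)c(u,w^2)=c(u,w^3)c(u,w^4),
\end{gathered}\tag{2}
$$

$$b(u)\ge5-4\,pos(u),\qquad b(u)\ge b(u^-)-4\,|pos(u)-pos(u^-)-1|.\tag{3}$$

A *signal* is a function of $(u,t,v,v')$ equal to $b(u)b(t)$ times a *level* in $[0,1]$, where the level depends only on $v,v'$ and the cell $(m(u),m(t))$. The following are signals:

$$
\begin{gathered}
Col=(5-4\,pos(u))_+\,b(t),\qquad Row=b(u)\,(5-4\,pos(t))_+,\\
Z_\pm=(\pm\mathrm{Im}\,c(u,v))_+\,b(t),\qquad P_\pm=(\pm q(u,v))_+\,b(t).
\end{gathered}
$$

So are $Z=Z_++Z_-$ and $P=P_++P_-$. A prime indicates that $v'$ replaces $v$. The levels of $Col$ and $Row$ are the indicators of $m=1$ and $h=1$.

Consider the following *rules* on levels. An omitted argument means $(m,h)$, and a rule applies only where all its cells exist.

1. $P\ge\min\{Col,Z\}$ and $P\ge\min\{P(m-1,h),Z\}$, and likewise with primes.
2. $A_s\ge\min\{Row,Z_{s_1},P_{s_2},Z'_{s_3},P'_{s_4}\}$ for each initial tape symbol $s=(s_1,s_2,s_3,s_4)$.
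3. $A_{next(s_1,s_2,s_3)}\ge\min\{A_{s_1}(m-1,h-1),\,A_{s_2}(m,h-1),\,A_{s_3}(m+1,h-1)\}$.
4. $A_{first(s_2,s_3)}\ge\min\{Col,\,A_{s_2}(m,h-1),\,A_{s_3}(m+1,h-1)\}$.

Rule 1 holds by the definition of $q$. For each state $s$, define the signal $A_s$ by taking the least nonnegative levels that satisfy rules 2–4.

Each rule gives a further pointwise law. Replace levels by signals, using $u^-,u,u^+$ for the columns $m-1,m,m+1$ and $t^-,t$ for the rows $h-1,h$. Then subtract $4\Delta$ from the right side, where $\Delta$ is the sum of those of

$$|pos(u^-)-pos(u)+1|,\qquad|pos(u^+)-pos(u)-1|,\qquad|pos(t^-)-pos(t)+1|$$

whose variables occur in the rule. The last pointwise laws are $A_s=0$ for the rejecting states $s$.

There are also five *mean laws*. They assert that the following expressions average to zero over $v$:

$$
\begin{gathered}
\mathrm{Re}\,e(v)-\lambda,\qquad\mathrm{Re}(e(v)^2)-\lambda^4,\\
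\mathrm{Re}\,c(u,v)-\lambda b(u),\qquad\mathrm{Re}(c(u,v)^2)-\lambda^4b(u)^2,\\
\left(pos(u)-pos(u^-)-\tfrac12\right)_+\left(\mathrm{Re}\big(c(u,v)\overline{c(u^-,v)}\big)-\lambda^2b(u)b(u^-)\right).
\end{gathered}\tag{4}
$$

### 3.3 Polynomial Form

We rewrite the laws in terms of finitely many real functions, called *symbols*, in three steps.

First, take as symbols the real and imaginary parts of $e$, $p(u)^2b$, $p(u)^2c$, $p(u)^2q$ and $p(u)^2p(t)^2A_s$. They are defined to be 0 where a factor $p$ vanishes. Multiply each law by high powers of $p$ at its position variables, so that all denominators clear and both sides vanish when one of these $p$'s does. Write each inequality $E\ge E'$ as $(E'-E)_+=0$. All expressions are now built from symbols and rationals by sums, products and maxima.

Second, name each expression obtained from (4), scaled into $[-1,1]$, by a new symbol $f(v,u,u^-)$. Its defining equation is a new pointwise law, and the mean law now refers to $f$.

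Third, remove the maxima, innermost first. For $\max(E,E')$, take a large integer $H$ and new symbols $f,f'$ defined by $H(1+f)=(E'-E)_+$ and $H(1+f')=(E-E')_+$. Replace the maximum by $E+H(1+f)$ and add the laws

$$H(f-f')=E'-E,\qquad(1+f)(1+f')=0.\tag{5}$$

Every pointwise law now has the form $Q=0$, where $Q$ is a rational polynomial in symbols applied to the eleven variables.

**Lemma 3.2** *(a) Every symbol is a Lipschitz function with values in $[-1,1]$.*

*(b) Every pointwise law holds at all points satisfying (1).*

*(c) Let $v,u,u^-,\tilde v,\tilde u,\tilde u^-$ be random sequences whose $j$-th coordinates are jointly Gaussian with marginals $N(0,\nu)$, independently and identically for all $j$. Let $\rho$ be the correlation of $v_j$ and $\tilde v_j$. If $f$ is the symbol of a mean law, then $|E\,f(v,u,u^-)f(\tilde v,\tilde u,\tilde u^-)|=O(\rho^2)$.*

**Proof:** (a) As $b$ is a 4-Lipschitz function of $1/p$, the function $p^2b$ is Lipschitz in $p$. It vanishes where $m(u)$ changes. This settles the dependence on the position variables.

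The function $\pi_m(z(v))\min_{j\le m}|\sin v_j|$ vanishes wherever one of $z_1,\dots,z_m$ changes, so it is 1-Lipschitz in the maximum norm on $v_1,\dots,v_m$. By induction, the levels at $(m,h)$ are 1-Lipschitz in the maximum norm on the coordinates up to $m+h$. They are therefore $O(m+h)$-Lipschitz on $X$, and the factor $p(u)^2p(t)^2=O((mh)^{-2})$ absorbs this. The same argument applies to $c$ and $q$. The remaining symbols are built from these by sums, products and maxima.

(b) Laws (2), (3) and (5) are immediate. By induction on $h$, the level of $A_s$ at a cell is positive only if $s$ is the state of that cell on input $(z(v),\pi(z(v)),z(v'),\pi(z(v')))$. Hence $A_s=0$ for rejecting $s$.

Now consider the law obtained from a rule. We may assume that the minimum exceeds $4\Delta$, so $\Delta<1/4$. Since $b$ is 1-periodic and 4-Lipschitz in $pos$, the product of $b$'s in each term of the minimum is within $4\Delta$ of $b(u)b(t)$. All these products are thus positive, and all positions are within 1/4 of integers. These integers must have the offsets required by the rule. So some term has a level no larger than that of the left side, and this term exceeds the left side by at most $4\Delta$.

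(c) For jointly Gaussian $Y,\tilde Y$ with mean zero,

$$\mathrm{Cov}(\cos Y,\cos\tilde Y)=E\cos Y\cdot E\cos\tilde Y\cdot(\cosh\mathrm{Cov}(Y,\tilde Y)-1).$$

This settles the first two mean laws. For the others, condition on all coordinates of index 0. Then $f$ is a bounded constant times $\cos Y-E\cos Y$, where $Y$ is $v_m$, $2v_m$, or $v_m-v_{m'}$ with $m\ne m'$, and $m,m'\ge1$. The same formula applies. □

A *table* of dimension $R$ interprets every symbol as an arbitrary function with arguments in $\{-1,1\}^R$ and rational values in $[-1,1]$. A *random context* with parameter $B$ gives the eleven variables values in $\{-1,1\}^R$ as follows:

- The position variables, $v$, $w^1$ and $w^2$ are independent and uniform.
- The vector $v'$ is obtained by redrawing each coordinate of $v$ with probability $1/B$.
- The vectors $w^3,w^4$ are obtained by exchanging $w^1$ and $w^2$ on a uniformly random set of coordinates.

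The *error* of a table is the sum of $E\,Q^2$ over the pointwise laws and of $E_{u,u^-}(E_vf)^2$ over the mean laws.

**Lemma 3.3** *There are a polynomial $B=B(n)$ and an integer $c_0$ such that the following holds for all large $n$ and all $R$. From any table of dimension $R$ and error at most $n^{-c_0}$, the truth table of $L$ on $\{0,1\}^n$ can be computed in time $2^{\mathrm{poly}(n,R)}$ times a polynomial in the length of the table.*

The proof is in Appendix B. It is essential that $c_0$ does not depend on $R$.

## 4 The Family $\mathcal F$

The domain has two kinds of values. An *exact* value is a vector $(a_0,\dots,a_{11})$ of signs. A *sampled* value consists of one sign for each symbol, eight more signs $s_{\kappa,i}$ with $\kappa\in\{0,1\}$ and $1\le i\le4$, and two elements of $\mathbb Z_M$, called the *gate* and the *coin*.

Each predicate belongs to a law, and has three groups of arguments.

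**Main arguments.** For a pointwise law $Q=0$, write $Q$ twice, and give each factor of each monomial of each copy its own argument. On sampled values, evaluate a factor $f(\cdots)$ as the sign that its argument holds for $f$. The *penalty* is the product of the two resulting values of $Q$. Exact values are *consistent* if the eleven variables can be given signs satisfying (1) so that the argument of each factor $f(\cdots)$ lists in $a_1,a_2,\dots$ the signs of the variables to which $f$ is applied. We put $\kappa=0$.

For a mean law $f$ there are two main arguments. The penalty is the product of their signs for $f$, exact values are always consistent, and $\kappa=1$. We also add an *empty law*, with one main argument, penalty 0 and no consistency condition.

**Parity checks.** Each pair of main arguments is joined by two further arguments and a sign $\iota$, forming a *check*. Exact values pass the check if their four signs $a_\kappa$ have product $\iota$. On sampled values the check contributes $\iota\,s_{\kappa,1}s_{\kappa,2}s_{\kappa,3}s_{\kappa,4}$, where the $i$-th factor is read from its $i$-th argument and the main arguments come first. The *bonus* is the sum of these contributions.

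**Guards.** There are $r$ further triples of arguments. Each carries a clause of length three, which on exact values is applied to the signs $a_0$.

Let $\beta=(1+\alpha)/2$ and

$$\mathit{payoff}=\alpha+\delta\,(\Lambda\cdot\mathit{bonus}-\mathit{penalty}).$$

The predicate accepts in two cases.

- *Exact acceptance.* All values are exact, the main arguments are consistent, all checks are passed and all $r$ clauses are satisfied.
- *Sampled acceptance.* All values are sampled. After two fixed shifts modulo $M$, the gate of the first argument lies in $[0,\beta M)$ and its coin lies in $[0,M\cdot\mathit{payoff}/\beta)$.

The family $\mathcal F$ has one predicate for each choice of the law, the signs $\iota$, the $r$ clauses and the two shifts. Averaged over the shifts, sampled values are accepted with probability $\mathit{payoff}$.

It remains to choose the constants. By the PCP theorem [AS98], [ALM+98], there is $0<\gamma\le1/8$ such that it is NP-hard to distinguish satisfiable formulas, with three distinct variables per clause, from those of value at most $1-\gamma$. Choose $r$ with $(1-\gamma)^{r-1}\le\alpha/2$. The integer $\Lambda$ and then the rational $\delta>0$ are chosen in the next section. We take $\delta$ so small that $\mathit{payoff}$ always lies in $[\alpha/2,\beta]$. Finally, $M$ is chosen to make all the above intervals have integer length.

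## 5 The Integrality Ratio

### 5.1 The Rounding Procedure

Take a solution of the relaxation. Let $\chi_i(a)=a_i$ for an exact value $a$, and $\chi_i(a)=1$ for a sampled one. For a variable $x$ let $\mathbf v_x^i=\sum_a\chi_i(a)\mathbf v_{x,a}$, a unit vector. Draw independent Gaussian vectors $\mathbf g_0,\mathbf g_1,\dots$ with covariance $\nu I$, and let $\xi_x^i=(\mathbf g_j\cdot\mathbf v_x^i)_{j\ge0}$. This sequence lies in $X$ almost surely.

Every variable $x$ receives a sampled value. Given the Gaussians, all signs are independent. The sign for the symbol $f$ has mean $f(\xi_x^1,\xi_x^2,\dots)$. The signs $s_{\kappa,1},s_{\kappa,2}$ have mean $\sin(\mathbf g_1\cdot\mathbf v_x^\kappa)$, and $s_{\kappa,3},s_{\kappa,4}$ have mean $\sin(\mathbf g_2\cdot\mathbf v_x^\kappa)$.

The coin is uniform. With probability 1/2 the gate is uniform as well. Otherwise we draw a value $a$ with probability $|\mathbf v_{x,a}|^2$, copy its gate if it is sampled, and use a uniform gate if it is exact. The procedure serves only as an existence proof.

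Fix a constraint and its distribution $\mu$. Let $1-\eta$ and $\omega\le\eta$ be the probabilities of exact and of sampled acceptance under $\mu$. For each pair $x,x'$ of main arguments let $\rho=\mathbf v_x^\kappa\cdot\mathbf v_{x'}^\kappa$, and let $\sum\rho^2$ be the sum over all pairs.

**Lemma 5.1** *$E\,\mathit{bonus}\ge\lambda^4\nu^2\sum\rho^2-O(\eta)$ and $E\,\mathit{penalty}=O(\eta+\sum\rho^2)$. The implied constants depend only on the laws.*

**Proof:** Consider a check, and let $\rho'$ be the corresponding inner product of its last two arguments. Exact acceptance implies that the check is passed, so $|\rho'-\iota\rho|\le2\eta$. The four signs are conditionally independent even if variables repeat. The expected contribution is therefore

$$\iota\,\lambda^4\sinh(\nu\rho)\sinh(\nu\rho')\ \ge\ \lambda^4\nu^2\rho^2-O(\eta).$$

We turn to the penalty. If two main arguments are the same variable, then $\sum\rho^2\ge1$ and there is nothing to prove. Otherwise the signs in the penalty are conditionally independent, and may be replaced by their means. For a mean law, Lemma 3.2(c) applies.

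For a pointwise law, realize the Gaussian projections of the constraint by independent Gaussian linear functionals on $L^2(\mu)$, applied to the functions $\chi_i(x)$. This preserves their joint distribution. Define eleven more $\pm1$-valued functions in $L^2(\mu)$. On the event of exact acceptance they are signs that witness consistency, and elsewhere they are all 1. Their projections form eleven sequences satisfying (1), at which $Q$ vanishes.

Each function $\chi_i(x)$ used in the penalty agrees with the corresponding new function with probability at least $1-\eta$. The expected squared distance in $X$ between their sequences is thus $O(\eta)$. By Lemma 3.2(a), each copy of $Q$ has mean square $O(\eta)$. The Cauchy–Schwarz inequality finishes the proof. □

Choose $\Lambda$ so that $E\,\mathit{payoff}\ge\alpha-\delta C\eta$ for some constant $C$. The gate condition is independent of the signs and the coin, and holds with probability

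$$G\ \ge\ \frac\beta2+\frac{\beta(1-\eta)+\omega}2.$$

Consequently

$$\frac G\beta-(1-\eta+\omega)\ \ge\ \frac{\eta-\omega}2+\frac\omega2\left(\frac1\beta-1\right)\ \ge\ \frac{(1-\beta)\eta}2.$$

The constraint is satisfied with probability $(G/\beta)E\,\mathit{payoff}\ge\alpha G/\beta-\delta C\eta/\beta$. For $\delta\le\alpha\beta(1-\beta)/(2C)$ this is at least $\alpha(1-\eta+\omega)$. Hence $opt(I)\ge\alpha\cdot sdp(I)$ for every instance.

### 5.2 Guarded Instances

We describe an instance by giving a random constraint. Call the instance *guarded* by a 3CNF formula $\Psi$ if the shifts are uniform, and the $r$ guards are uniformly random clauses from $r$ disjoint copies of $\Psi$ on separate variables. These choices are independent of each other and of the rest of the constraint. For an assignment, let $\overline{\mathit{payoff}}$ be the expected payoff after all exact values are replaced by one fixed sampled value.

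**Lemma 5.2** *If $\Psi$ has value at most $1-\gamma$, then every assignment has weight at most $\overline{\mathit{payoff}}$.*

**Proof:** In the $j$-th copy of $\Psi$, let $E_j$ be the fraction of clauses that have three exact values and are satisfied, and $S_j$ the fraction that have three sampled values. Then $E_j\le\min(1-\gamma,1-S_j)$. The weight is at most

$$\prod_jE_j+S_1\cdot\overline{\mathit{payoff}}\ \le\ (1-S_1)\frac\alpha2+S_1\cdot\overline{\mathit{payoff}}\ \le\ \overline{\mathit{payoff}}.\qquad\square$$

**Proof of Theorem 2.1(a):** Use the empty law on a single main variable, guarded by $\Psi$. The optimum is 1 if $\Psi$ is satisfiable, and at most $\alpha$ if $\Psi$ has value at most $1-\gamma$. This proves NP-hardness.

Now let $\Psi$ consist of all eight clauses on three variables. Take the vectors that describe exact values with independent uniform signs $a_0$ and all other signs 1. In each constraint, let each guard independently choose a uniform assignment with an odd number of true literals. These signs are pairwise independent, so the distribution matches the vectors. Thus $sdp=1$ and $opt\le\alpha$, which matches the bound of Section 5.1. □

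## 6 The Reduction

**Proof of Theorem 2.1(b):** Let $c=c_0+1$ and $\epsilon=n^{-c}$. We may assume that $n$ is large.

The Cook–Levin and PCP theorems give a formula $\Psi$ of size $2^{\mathrm{poly}(n)}$ that is satisfiable if $y\in L$, and has value at most $1-\gamma$ otherwise. Parallel repetition [Raz98] then gives a projection game of size $2^{\mathrm{poly}(n)}$. It consists of a distribution on edges $(U,V)$ of a bipartite graph and maps $\phi_{UV}:[R']\to[R]$, with $R,R'\le\mathrm{poly}(1/\epsilon)$. Labels $l_U\in[R]$ and $l_V\in[R']$ satisfy an edge if $\phi_{UV}(l_V)=l_U$. The value of the game is 1 if $y\in L$, and at most $\epsilon^2$ otherwise.

The instance $I_y$ is guarded by $\Psi$. Its other variables are the tuples $(U;\xi^0,\dots,\xi^j)$, with $j\le11$ and $\xi^i\in\{-1,1\}^R$, and the pairs $(V;\xi)$ with $\xi\in\{-1,1\}^{R'}$. A random constraint is drawn as follows.

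1. Choose a nonempty law uniformly, a vertex $U$ from its marginal distribution, and a random context with parameter $B(n)$.
2. For a pointwise law, the argument of a factor $f(\cdots)$ is $(U;\xi^0,\cdots)$, where the dots are filled from the context. For a mean law, the two arguments are $(U;\xi^0,v,u,u^-)$ and $(U;\tilde\xi^0,\tilde v,u,u^-)$, with $\tilde v$ fresh and uniform. Every argument gets its own fresh uniform $\xi^0$.
3. For each pair of main arguments, let $k_1,k_2$ be their entries $\xi^\kappa$. Choose an edge $(U,V)$ at $U$, a uniform sign $\iota$, and a uniform $k_3\in\{-1,1\}^{R'}$. Obtain $k_4$ from the coordinatewise product $\iota\,k_3\,((k_1k_2)\circ\phi_{UV})$ by negating each coordinate with probability $\epsilon$. Complete the check with $(V;k_3)$, $(V;k_4)$ and $\iota$.

The instance can be written down in time $2^{\mathrm{poly}(n)}$.

**Claim 6.1** *If $y\in L$, then $opt(I_y)\ge1-O(\epsilon)$.*

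**Proof:** Satisfy the guards with exact values, and take labels that satisfy all edges. Give $(U;\xi^0,\xi^1,\dots)$ an exact value with $a_i=\xi^i(l_U)$. Give $(V;\xi)$ one with $a_0=a_1=\xi(l_V)$. The main arguments are always consistent, and each check fails with probability $\epsilon$. □

**Claim 6.2** *If $y\notin L$, then every assignment of sampled values has expected bonus $O(\epsilon)$.*

**Proof:** This is the argument of [Hås01]. Fix a law and a check. The vectors $k_1,k_2$ are uniform, and independent of each other and of the remaining entries of the two main arguments. Fix those entries. The four signs read by the check become functions $s_1,s_2$ of $k_1,k_2$, determined by $U$, and functions $s_3,s_4$ of $k_3,k_4$, determined by $V$.

For $S\subseteq[R']$, let $S^*$ be the set of points with an odd number of preimages in $S$ under $\phi_{UV}$. Fourier expansion shows that the expected contribution is

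$$E_{U,V}\sum_{|S|\text{ odd}}\hat s_1(S^*)\hat s_2(S^*)\hat s_3(S)\hat s_4(S)(1-2\epsilon)^{|S|}.\tag{6}$$

Let $U$ choose a set with probability $|\hat s_1\hat s_2|$, and let $V$ choose one with probability $|\hat s_3\hat s_4|$. In each case the probabilities sum to at most 1. Each vertex takes a random element of its set as its label. If $|S|$ is odd and the sets are $S^*$ and $S$, then $S^*$ is nonempty, and the edge is satisfied with probability at least $1/|S|\ge2\epsilon(1-2\epsilon)^{|S|}$. So (6) is at most $\epsilon^2/(2\epsilon)$. □

We are now given an assignment of weight at least $(\alpha-\epsilon)opt(I_y)$. Record its weight, and replace its exact values by one fixed sampled value. For every $U$ define a table, in which $f(\xi^1,\xi^2,\dots)$ is the average over $\xi^0$ of the sign that $(U;\xi^0,\xi^1,\xi^2,\dots)$ holds for $f$. Since the vectors $\xi^0$ of different arguments are independent, the expected penalty is exactly the average error of these tables, divided by the number of nonempty laws.

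If some table has error at most $n^{-c_0}$, Lemma 3.3 tells us whether $y\in L$. Suppose that none has. If $y\in L$, the recorded weight is at least $\alpha-O(\epsilon)$, by Claim 6.1. If $y\notin L$, it is at most $\alpha+O(\epsilon)-\Omega(n^{-c_0})$, by Lemma 5.2 and Claim 6.2. As $\epsilon=n^{-c_0-1}$, the weight distinguishes the two cases. □

## 7 Concluding Remarks

The family $\mathcal F$ was built for the purpose, and its domain is large. We do not know whether the same lower bound holds for a Boolean family, the setting of [KZ97]. Our construction needs a single variable to carry several vectors, whereas a Boolean variable carries only one.

Some complexity hypothesis is unavoidable, since every MAX CSP($\mathcal F$) is easy if $P=NP$. It would be interesting to know what can be derived from a hypothesis about NP alone, and which families can be rounded in time polynomial in $1/\epsilon$.

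## A Proof of Lemma 3.1

We route the queries of a verifier through the hypercube, following Polishchuk and Spielman [PS94]. We then compare them by binary search, as in the sortedness test of [EKK+00]. In this appendix vertices are written as bit strings.

The language $\{(1^n,i,b):W_n[i]=b\}$ is in NEXP, since one can guess the whole truth table of $L$ with a certificate for each entry. By [BFL91], it has a polynomial-time nonadaptive verifier with oracle access to a proof, perfect completeness, and soundness error at most 1/2. Let the verifier make $K=\mathrm{poly}(n)$ queries, with $K\ge2$ a power of two.

A vertex is a triple $(i,r,h)$, where $i$ is an index of $W_n$, $r$ is a random string and $h$ is the number of a query. Let $d'$ be the length of $(r,h)$. A *packet* is a pair consisting of an address in the proof and a bit. By Beneš's theorem [Ben65], any permutation of the $d'$-cube can be carried out in $2d'-1$ rounds. Each round exchanges the endpoints of some edges in one predetermined direction.

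A vertex holds the following items. Each is *shared* along certain directions, and $\ell_j$ lists the items shared along $j$.

- The claim $b$, shared along all directions of $(r,h)$.
- The answers to the $K$ queries, shared along the directions of $h$.
- For each round, a *switch*, shared along the direction of that round. It lists the packets at the two ends of the edge, and says whether they are exchanged.
- For each proper prefix of $(r,h)$, a *pivot* packet, shared along all directions after the prefix.

The test checks that the copies of each item in the list agree, and that the verifier accepts the answers on input $(1^n,i,b)$ with randomness $r$. The first packet of the vertex is the $h$-th address together with the $h$-th answer. In each round the test checks that the switch lists the current packet at this end, and reads the next packet from the switch. Lastly it compares the final packet with each pivot. Either the two are equal, or the address of the packet is strictly smaller if the bit after the prefix is 0, and strictly larger if it is 1.

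For (a), use the true claim and a correct proof for each $i$. Route the packets into increasing order of address. Let the pivot of a prefix be the last packet in the half whose next bit is 0.

For (b), fix $i$, and let $\zeta_i$ be the fraction of faulty vertices in its subcube. Consider an item, a random vertex, and a second vertex obtained by redrawing the coordinates along which the item is shared. Change these coordinates one at a time. Every intermediate vertex is uniform, so the item changes with probability at most $d\zeta_i$. Hence at most a $d\zeta_i$ fraction of the vertices differ from the most common value of the item on the corresponding subcube.

Call a vertex *clean* if it is not faulty, and its claim, answers and pivots all have these most common values. All but an $O(d^2\zeta_i)$ fraction of the vertices are clean. Call a packet *delivered* if its whole route consists of clean vertices. Routes through clean vertices do not merge, so all but an $O(d^3\zeta_i)$ fraction of the packets are delivered.

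Suppose that two delivered packets have the same address. Their final vertices hold the same pivot for their longest common prefix, and lie on opposite sides of it. Both packets must then equal the pivot. The delivered packets therefore agree with a single proof.

For all but an $O(Kd^3\zeta_i)$ fraction of the strings $r$, all $K$ packets of $r$ are delivered. For such $r$ the verifier accepts this proof with the most common claim. If $Kd^3\zeta_i$ is below a small constant, that claim is thus true, and it is made by at least a 0.9999 fraction of the subcube. By Markov's inequality over $i$, we may take $\zeta$ to be a small constant times $1/(Kd^3)$. □

## B Proof of Lemma 3.3

Take a polynomial $B\ge d^{11}/\zeta$, and put

$$\tau=\frac{\zeta}{BTd^2},\qquad\theta=\frac{\tau}{100T}.$$

Let $\epsilon_0=n^{-c_0}$ bound the error of the table. Call a quantity *small* if its absolute value is at most $n^C\epsilon_0^{1/C}$, for a constant $C$ independent of $c_0$, $R$ and the table. We choose $c_0$ last, so a small quantity may be assumed to be below any inverse polynomial that does not depend on $c_0$.

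From here on $e,p,pos,b,c,q,A_s$ denote the functions given by the table, with the powers of $p$ divided out. The numbers $1+f$ and $1+f'$ in (5) are nonnegative in every table. An error of $\epsilon'$ in (5) therefore causes an error of $O(\sqrt{\epsilon'})$ in the maximum that it replaces. It follows that the laws of Section 3.2, with denominators cleared, have small mean absolute error.

We use the product test of Harrow and Montanaro [HM13] in the following form. Let $\varphi:\{-1,1\}^R\to\mathbb C$ satisfy $E|\varphi|^2=1$ and

$$E\,\varphi(w^1)\varphi(w^2)\overline{\varphi(w^3)\varphi(w^4)}\ge1-\epsilon'$$

in a random context. The left side is the average purity of the reduced states of $\varphi$, which is the acceptance probability of their test. Their theorem gives a function $\psi(v)=\prod_i\psi_i(v_i)$ with $E|\varphi-\psi|^2=O(\epsilon')$, where the constant is independent of $R$.

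**Claim B.1** *Let $\varphi:\{-1,1\}^R\to\mathbb C$ be bounded by $\mathrm{poly}(n)$, and satisfy with small error the laws stated for $e$ in (2) and (4). Then there is $g\in\mathbb R^R$ such that*

$$E|\varphi(v)-\exp(\mathrm i\,g\cdot v)|,\qquad\sum_ig_i^4,\qquad g\cdot g-\nu$$

*are small. If $\varphi',g'$ is another such pair and $E\,\mathrm{Re}(\varphi\overline{\varphi'})-\lambda^2$ is small, then $g\cdot g'$ is small.*

**Proof:** Moving each value of $\varphi$ to a nearest point of the unit circle changes $\varphi$ by a small amount in mean. So assume $|\varphi|=1$, and take $\psi$ from the product test. Moving the values of each $\psi_i$ to the unit circle at most doubles $|\varphi-\psi|$. We obtain $\psi(v)=\exp(\mathrm i(g_0+g\cdot v))$. Adding $\pi$ to some $g_i$ only negates $\psi$, so we may assume that $|g_i|\le\pi/2$ for $i\ge1$, and $|g_0|\le\pi$.

The mean laws say that, up to small errors,

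$$\prod_{i=0}^R\cos g_i=\lambda,\qquad\prod_{i=0}^R\cos2g_i=\lambda^4.$$

Since $\lambda^2>1/2$, the first equation gives $|g_i|<\pi/4$ for all $i\ge0$. Now $\cos2x=\cos^4x\,(1-\tan^4x)$. Hence $1-\prod_i(1-\tan^4g_i)$ is small, and so is $\sum_{i\ge0}g_i^4$. In particular $g_0$ may be dropped.

As $-\ln\cos x=x^2/2+O(x^4)$, the first equation shows that $g\cdot g-\nu$ is small. In the same way, the last hypothesis says that $\prod_i\cos(g_i-g_i')-\lambda^2$ is small. Then $|g-g'|^2-2\nu$ is small, and so is $g\cdot g'$. □

**Claim B.2** *Let $g^1,\dots,g^J\in\mathbb R^R$, with $J\le T$. Suppose that each $\sum_i(g_i^j)^4$ is small, and that the Gram matrix differs from $\nu I$ by a small amount. Put each coordinate into one of $B$ blocks independently at random. With probability at least 0.9 the following holds for every block. For uniform $v$, the vector $(\sum_{i\in\text{block}}g_i^jv_i)_{j\le J}$ can be coupled with a $N(0,(\nu/B)I)$ vector at small expected distance. The same holds with 1 in place of $B$.*

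**Proof:** The $(j,j')$ entry of the covariance matrix of a block has mean $g^j\cdot g^{j'}/B$. Its variance is at most $\sum_i(g_i^jg_i^{j'})^2$, which is small. So with probability 0.9 all these matrices differ from $(\nu/B)I$ by small amounts.

Write $g_i=(g_i^1,\dots,g_i^J)$. The sum $\sum_i|g_i|^3$ is small, and we denote it by $s^3$. Convolving a 1-Lipschitz function on $\mathbb R^J$ with $N(0,s^2I)$ changes it by at most $s\sqrt J$, and makes its third directional derivatives $O(s^{-2})$. Replacing the signs $v_i$ by standard Gaussians, one at a time, changes the expectation of the smoothed function by $O(s^{-2}\sum_i|g_i|^3)=O(s)$. By Kantorovich duality, the block sum can be coupled at small expected distance with a Gaussian of the same covariance. This Gaussian is coupled with $N(0,(\nu/B)I)$ through the square roots of the two covariance matrices. □

**Choosing positions.** Apply the two claims to $e$, with a single block. They couple $p(u)$ with $\sin^2Y$, where $Y\sim N(0,\nu)$, at small expected distance. The density of $\sin^2Y$ is bounded below on $(0,1)$. Hence for each $m\le T$ the set

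$$\Omega_m=\{u:\ m\le pos(u)\le m+\theta\}$$

has probability $\Omega(\theta/T^2)$.

Choose $u_m,t_m\in\Omega_m$ independently and uniformly, for $1\le m\le T$. Conditioning the position variables on these sets, and dividing by powers of $p$, increases errors by a polynomial factor. So, with probability at least 0.9, every substitution of separately drawn points for the position variables of a law leaves a small mean error. Call such a choice *good*.

For any choice and any $v\in\{-1,1\}^R$, let $z_m(v)$ be the sign of $\mathrm{Im}\,c(u_m,v)$, and $\pi_m(v)$ the sign of $q(u_m,v)$. Let $\ell(v)$ be the list spelled by $\pi(v)$ on $J_n$.

The decoder works as follows. For each index of $W_n$ it takes the majority of the claims in $\ell(v)$, over those $v$ for which $(z_1(v),\dots,z_k(v))$ is that index. It decodes the resulting word. It does this for all choices of the points $u_m,t_m$, and returns the most common result. The running time is as stated. It remains to show that a good choice yields the truth table of $L$, so we fix one.

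By (3), all $b(u_m)$ and $b(t_m)$ are at least 1/2. Claim B.1 therefore applies to the functions $c(u_m,\cdot)/b(u_m)$. Together with the last mean law, it gives vectors $g^1,\dots,g^T$ that satisfy the hypothesis of Claim B.2.

**Claim B.3** *In a random context, the machine rejects $(z(v),\pi(v),z(v'),\pi(v'))$ within its first $n$ stages with probability $O(T\tau)$.*

**Proof:** We have $\Pr[|\sin Y|\le x]=O(x)$ for $Y\sim N(0,\nu)$. By Claims B.1 and B.2, all the numbers $|\mathrm{Im}\,c(u_m,v)|$ and $|\mathrm{Im}\,c(u_m,v')|$ are at least $\tau$, except with probability $O(T\tau)$. Except with small probability, all laws involving signals hold at the chosen points with error at most $\theta$. Assume both events.

Since $\Delta\le3\theta$, each use of a rule loses at most $13\theta$. The signal $Col$ in column 1 and the signal $Row$ in row 1 are at least 1/4, and $Z,Z'\ge\tau/2$. Rule 1 gives $P,P'\ge\tau/2-13\theta T$ in row 1. By rules 2–4 and induction on $h$, if the cell $(m,h)$ has state $s$ and $m+h\le T$, then

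$$A_s(u_m,t_h,v,v')\ \ge\ \frac\tau2-13\theta(T+h)\ >\ \theta.$$

So $s$ is not a rejecting state. □

**Finding a hypercube.** The list $\ell(v)$ need not be a function of the vertex $(z_1(v),\dots,z_d(v))$. We get around this by selecting one $v$ for each vertex.

Apply Claim B.2 to $g^1,\dots,g^d$. Redrawing a random block of a random partition produces the pair $(v,v')$ of a random context. We can therefore fix a partition for which Claim B.2 holds, and for which redrawing a random block leads to rejection with probability $O(T\tau)$.

Using the couplings, write the $a$-th block of $v$ as a function of a vector $Y_a\sim N(0,(\nu/B)I_d)$ and of independent randomness $\omega_a$. Different blocks are independent. Call $(Y,\omega)$ a *configuration*, and regard $Y$ as a $B\times d$ matrix with column sums $S_1,\dots,S_d$. The *vertex* of the configuration consists of the signs of $\sin S_1,\dots,\sin S_d$. It equals $(z_1(v),\dots,z_d(v))$ except with probability $O(T\tau)$.

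Call a pair of configurations *bad* if this equality fails for one of them, or if the machine rejects their pair of vectors within $n$ stages. A random configuration, and the result of redrawing a random block of it, form a bad pair with probability $O(T\tau)$.

For $\sigma\in\{-1,1\}^d$, let $Y^\sigma$ be obtained by multiplying column $j$ of $Y$ by $\sigma_j$, for every $j$. Each $(Y^\sigma,\omega)$ is distributed as $(Y,\omega)$, and almost surely these configurations have all $2^d$ vertices once. Their lists define a random labelling of the hypercube.

Let $\mathcal M$ be the event that $|\sin S_j|>d^{-2}$ for all $j$. It has probability $1-O(1/d)$, and is unchanged when $Y$ is replaced by $Y^\sigma$.

**Claim B.4** *For each $\sigma$, the probability that $\mathcal M$ holds and the vertex of $(Y^\sigma,\omega)$ is faulty is $O(\zeta/d)$.*

**Proof:** The vertex fails the test with probability $O(T\tau)$.

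Fix a direction $j$. Walk from $Y^\sigma$ to its neighbor in that direction by negating the $B$ entries of column $j$ one at a time. Every configuration on the walk is distributed as $(Y,\omega)$. The two ends of step $a$ differ only in block $a$. Insert between them a third configuration, in which $(Y_a,\omega_a)$ is drawn afresh. Each end, paired with the inserted configuration, has exactly the distribution obtained by redrawing block $a$. Summing over $a$, one of these $2B$ pairs is bad with probability $O(BT\tau)$.

On the walk itself, the column sums other than $S_j$ do not change. By the fourth moment inequality, a given redrawing moves a given such sum by $d^{-2}$ or more with probability $O(d^8/B^2)$. This happens somewhere with probability $O(d^9/B)$.

Suppose that $\mathcal M$ holds and neither of these two failures occurs. Then all the configurations have vertices that agree outside coordinate $j$. Since the machine rejects none of the pairs, $\ell_j$ is constant along the walk. Summing over $j$ gives the bound

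$$O(dBT\tau+d^{10}/B)=O(\zeta/d).\qquad\square$$

By Markov's inequality, with probability $1-O(1/d)$ at most a $\zeta$ fraction of the vertices are faulty, and Lemma 3.1(b) applies. For uniform $\sigma$, the vector $v$ of $(Y^\sigma,\omega)$ is uniform. So for large $n$, at least a 0.99 fraction of all $v$ claim the bit of $W_n$ indexed by $(z_1(v),\dots,z_k(v))$. The distribution of this index is within $O(T\tau)$ of uniform.

At an index where the decoder's majority is wrong, at least half of the corresponding vectors make a wrong claim. Such indices have total probability at most 0.02, and thus form less than a 1/20 fraction of all indices. The code corrects these errors. This completes the proof of Lemma 3.3. □
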